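# The Minimax Rate for Predicting Hidden Markov Models with General State Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax risk of next-symbol prediction is known for hidden Markov models with a fixed number of states. When the hidden space is infinite, counting parameters gives no bound, and approximation by finite-order Markov models gives only a $1/\ln n$ rate. We determine the risk for models with $q$ output symbols, an arbitrary hidden space and a bounded transition density. Up to logarithmic factors, it is $e^{2\sqrt{\ln q\,\ln n}}/n$. No smoothness, mixing or identifiability is assumed. The proof combines finite-rank approximations of the transition operator at several resolutions to show that every such model is close to a weighted automaton with $n^{o(1)}$ states. Among classes defined by a tail bound on the transition density, we also show that the rate $n^{-1+o(1)}$ is attainable exactly under uniform integrability.

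## 1 Introduction

Hidden Markov models (HMMs) are a basic model of sequences with unbounded memory, and predicting their next symbol is a central problem in learning from dependent data. Sharan, Kakade, Liang and Valiant [1] showed that a window of $\ell$ symbols gives average excess log-loss at most $I/\ell$, where $I$ is the mutual information between past and future. Only windows of logarithmic length can be fitted from $n$ observations, so the resulting rate is $1/\ln n$. Building on work for Markov chains [2], Han, Jiang and Wu [3] obtained the optimal rate $\ln n/n$ for a fixed number of hidden states.

Many latent processes are not finite. Examples include nonlinear dynamical systems and noisy recurrent networks. Some special cases are understood: renewal processes have risk of order $n^{-1/2}$ [3, 4], and translation models on $\mathbb R^d$ can be estimated consistently [5]. A customary assumption for general state spaces is that the transition density is bounded. Under this assumption alone, we know of no better guarantee than the $1/\ln n$ rate that follows from [1]. The class contains transition and emission functions with no regularity, on spaces of any dimension. What is its minimax prediction risk?

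We answer this question up to logarithmic factors. The risk is $e^{2\sqrt{\ln q\ln n}}/n$, which exceeds $1/n$ by more than every power of $\ln n$ and by less than every power of $n$. The reason is that approximation errors made at consecutive times can be arranged to multiply, so a state can carry a large memory only briefly.

Our proof uses several existing ideas. Replacing a Markov operator by a finite-rank operator carried by sample points, so that operator products become matrix products, is a technique from dynamic programming [6, 7]. Expanding in differences between resolutions is the principle of multilevel and multi-index Monte Carlo [8, 9]. We organize the discarded terms by the cluster method [10]. Well-conditioned bases for low-rank sequence models appear in [11], mixtures over covers in [12], and the passage from compression to prediction in [2, 3]. The new ingredient is a truncation of the multilevel expansion that has low rank at every position and small relative error over the whole horizon.

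**Contributions.** We give: *i)* an approximation of every HMM with bounded transition density by a weighted automaton with about $e^{\sqrt{\ln q\ln n}}$ states; *ii)* a predictor whose risk is about the square of this number divided by $n$; *iii)* a lower bound matching it up to logarithmic factors; *iv)* a characterization of the tail conditions that permit the rate $n^{-1+o(1)}$. The results are statistical, and the predictor does not run in polynomial time.

## 2 Problem Formulation and Finite-State Prediction

Let $\mathcal Y=\{0,\dots,q-1\}$ with $q\ge2$. An HMM consists of a Polish space $\mathcal X$, an initial law $\nu$, a Markov kernel $P$, and measurable functions $g_y:\mathcal X\to[0,1]$ with $\sum_yg_y=1$. The hidden chain has $X_0\sim\nu$ and $X_t\sim P(X_{t-1},\cdot)$. Given the chain, the outputs are independent, and $Y_t=y$ with probability $g_y(X_t)$ for $t\ge1$.

We write $\mathbb P(w)$ for the probability that the output begins with the word $w$. For a function $f$ on words, let $\|f\|_t=\sum_{|w|=t}|f(w)|$. The letter $C$ denotes universal constants that may change between occurrences.

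**Risk and redundancy.** For a class of HMMs, define
$$
\mathrm{Risk}_n=\inf_{\hat Q}\ \sup_{\text{stationary}}\ \mathbb E\,\mathrm{KL}\big(\mathbb P_{Y_{n+1}|Y_{1:n}}\,\big\|\,\hat Q(\cdot|Y_{1:n})\big),
\qquad
\mathrm{Red}_n=\inf_Q\ \sup\ \mathrm{KL}(\mathbb P_{Y_{1:n}}\|Q).
$$
The first supremum is over models in the class with $\nu P=\nu$. The second is over the whole class, and $\mathrm{Red}_n$ is the minimax expected regret of online prediction under log-loss.

**Assumption 1 (Bounded transition density).** There is a probability measure $\rho$ such that $P(x,\cdot)\le W\rho$ for every $x$.

We denote this class by $\mathcal M(q,W)$. The learner knows $q$ and $W$, but not $\mathcal X$ or $\rho$. Every $k$-state HMM belongs to $\mathcal M(q,k)$. The assumption also holds for $X_{t+1}=F(X_t)+\xi_t$ whenever $F$ is bounded and measurable and the noise has a bounded, compactly supported density.

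Let $\pi$ be the output law when $X_1\sim\rho$. Assumption 1 gives, for all words $u,v$,
$$
\mathbb P(uv)\le W\,\mathbb P(u)\,\pi(v). \tag{1}
$$

**The finite-state benchmark.** We recall the closest earlier result, which we use only for comparison.

**Theorem 1 ([3, Thm. 1]).** *For $k,q\ge2$ and $n\ge\max\{Ck(k+q),k^C\}$, the risk over $k$-state HMMs is, up to universal factors,*
$$
\frac{kq}{n}\ln\frac{n}{kq}+\frac{k^2}{n}\ln\frac n{k^2}.
$$

One could discretize a model in $\mathcal M(q,W)$ by sampling $k$ states and then apply Theorem 1. The sampling variance is of order $W/k$ per step, so balancing the two errors loses a power of $n$. The next section constructs an approximation whose error decays faster than every power of its size.

## 3 Multilevel Operator Approximation

Fix a model in $\mathcal M(q,W)$, a horizon $n\ge2$ and an accuracy $\delta\in(0,1/2]$. Set
$$
V=2W,\quad \eta=\frac{\delta}{4n},\quad \Lambda=\Big\lceil20\log_2\frac{nV}{\delta}\Big\rceil,\quad N=\frac{\Lambda^2V^5n}{\delta^2},\quad J=\max\Big\{5,\Big\lceil\sqrt{\log_qN}\Big\rceil\Big\},
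$$
$$
k_0=\big\lceil3V(2q)^{44}\ln(1/\eta)\big\rceil,\qquad k_a=k_0q^a,\qquad\theta=3V/k_0\le(2q)^{-44}.
$$
Then $q^{J^2}\ge N$. Since $\Lambda\ge60$ and $\log_2N\le\Lambda$, we also have $2J+1\le\Lambda$.

**Regularization.** Add a state $*$ that emits a uniform symbol, and replace $\rho$ by $(\rho+\delta_*)/2$. With this new $\rho$, replace $P(x,\cdot)$ by $(1-\eta)P(x,\cdot)+\eta\rho$ and set $P(*,\cdot)=\rho$. A coupling shows that the output law changes by at most $2n\eta=\delta/2$ in $\|\cdot\|_n$.

The new kernel has a jointly measurable density $p$ with respect to $\rho$, with $\eta\le p\le V$ and $p(*,\cdot)=1$. In this section, Propositions 3 and 4, and Appendix A, the symbols $P,\rho,\mathbb P,\pi$ refer to the regularized model.

**Operator formulation.** Kernels act on bounded functions to their right and on measures to their left. Let $G_y$ be multiplication by $g_y$. Then
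$$
\mathbb P(w)=\nu O_w\mathbf 1,\qquad O_w=PG_{w_1}\cdots PG_{w_t}.
$$
The *rank* of a function $f$ on words is the rank of its Hankel matrix $(f(uv))_{u,v}$. It equals the least number of states of a weighted automaton computing $f$ [13].

**Sampling operators.** To construct a sampling operator $S$ of size $k$, independently draw $Z_0,\dots,Z_k\sim\rho$ and uniform variables $U_1,\dots,U_k$ on $[0,1]$. Accept an index $i\ge1$ at $x$ if $U_i\le p(x,Z_i)/V$. Let $S\varphi(x)$ be the average of $\varphi(Z_i)$ over the accepted indices, or $\varphi(Z_0)$ if there are none. This is a Markov operator of rank at most $k+1$.

Draw independent operators $S_{s,a}$ of size $k_a$ for $1\le s\le\Lambda$ and $0\le a\le J$, and extend them periodically in $s$. Put $S_{s,-1}=0$ and $S_{s,J+1}=P$. Define
$$
\Delta_{s,a}=S_{s,a}-S_{s,a-1},\qquad D_{s,b}=P-S_{s,b}=\sum_{a=b+1}^{J+1}\Delta_{s,a}.
$$
Thus $D_{s,-1}=P$, and $D_{s,b}\mathbf 1=0$ for $b\ge0$. We write $\mathbf E$ for expectation over these samples.

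**Lemma 2 (Errors multiply).** *Let $|w|=r\le\Lambda$ and $b_1,\dots,b_r\in\{-1,\dots,J\}$. Set $T=D_{s+1,b_1}G_{w_1}\cdots D_{s+r,b_r}G_{w_r}$. For every fixed $x$ and bounded measurable $\varphi$,*
$$
\mathbf E\big[(T\varphi(x))^2\big]\le\Big(\prod_{i:\,b_i\ge0}\theta q^{-b_i}\Big)\,O_w(\varphi^2)(x).
$$

The proof is in Appendix A.1. The true operator $O_w$ appears on the right, which will let us control relative errors.

**Definition 1 (Truncated expansion).** A sequence of levels $a\in\{0,\dots,J+1\}^t$ has a *peak* at $c$ if $J+2\le c\le t-J-1$ and $a_s+|s-c|>J$ for all $1\le s\le t$. For $|w|=t$, set
$$
f(w)=\sum_{a\text{ without a peak}}\nu\,\Delta_{1,a_1}G_{w_1}\cdots\Delta_{t,a_t}G_{w_t}\mathbf 1. \tag{2}
$$

Summing over all level sequences would give $\mathbb P(w)$. A peak forces the levels above a triangle of area $J^2$, so Lemma 2 assigns it a second moment of order at most $q^{-J^2}$. If there is no peak, every interior position lies at some distance $j$ from an operator of rank $O(k_0q^{J-j})$. Only $q^j$ words can fill that gap, which suggests a total rank of about $k_0q^J$. Section 5 makes both observations precise.

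## 4 Proposed Predictor: A Mixture of Automata with Restarts

The function $f$ depends on the unknown model, so the predictor mixes over a grid of automata of the appropriate size.

**Choice of the grid.** For an integer $K\ge1$, put $\zeta=\delta/(600qn^2K^4)$. Consider all functions
$$
w\mapsto\mathbf aA_{w_1}\cdots A_{w_n}\mathbf b,
$$
where the row vector $\mathbf a$, the $K\times K$ matrices $A_y$ and the column vector $\mathbf b$ have entries in $\zeta\mathbb Z\cap[-4n,4n]$. Replace each function by a nearest probability distribution on $\mathcal Y^n$ in $\|\cdot\|_n$. The resulting set $\mathcal Q(n,K,\delta)$ satisfies
$$
\ln|\mathcal Q(n,K,\delta)|\le CqK^2\ln(qnK/\delta). \tag{3}
$$

**Restarts.** Converting an $\ell_1$ approximation directly into a KL bound would require $\delta$ of order $1/n$, which would increase the leading constant in the exponent. We keep $\delta$ constant and allow the chosen distribution to restart when it fails.

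> **Algorithm 1.** Input: $q,W,n$.
>
> 1. Set $\delta=1/(8W)$, take $K$ from Theorem 5, and form $\mathcal Q=\mathcal Q(n,K,\delta)$.
> 2. Let $\bar Q$ be the law of the first $n$ symbols of the following process. Choose $Q\in\mathcal Q$ uniformly, once. Then repeatedly choose $j\in\{1,\dots,n\}$ uniformly, output the first $j-1$ symbols of a fresh sample from $Q$, and output one uniform symbol.
> 3. For online prediction, use the conditional distributions of $\bar Q$. To predict only the $n$th symbol, use $\frac1n\sum_{t=0}^{n-1}\bar Q(\cdot\mid y_{n-t:n-1})$.

Here $\bar Q(\cdot|u)$ is the law of the next symbol after the prefix $u$.

## 5 Theoretical Analysis

We first bound the rank and the error of (2). We then transfer these bounds to Algorithm 1, show that the resulting rate is optimal, and finally weaken Assumption 1.

**The truncation has low rank.** The following holds for every realization of the samples.

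**Proposition 3.** *The function $f$ has rank at most $4\Lambda(J+2)^3k_0q^J$.*

**The truncation is accurate.** The discarded terms have conditional mean zero, so their contributions over $n$ steps grow as $\sqrt n$.

**Proposition 4.** *With probability at least $1/2$ over the samples, $\|f-\mathbb P\|_t\le\frac\delta2e^{t/n-1}$ for all $t\ge0$.*

The proofs are in Appendices A.2 and A.3. Observe that
$$
q^J\le q^5e^{\sqrt{\ln q\ln N}}\le q^5\sqrt{32q}\,\Lambda\,e^{\sqrt{\ln q\,\ln(nW^5/\delta^2)}}.
$$
Adding the regularization error gives the following statement about the original model.

**Theorem 5 (Approximation by automata).** *For every model in $\mathcal M(q,W)$, $n\ge2$ and $\delta\in(0,1/2]$, there is a function $f$ with $\|f-\mathbb P\|_n\le\delta$, with $\|f\|_t\le2e^{t/n}$ for all $t$, and with rank at most*
$$
K=\Big\lceil W\big(q\ln(nW/\delta)\big)^C\exp\sqrt{\ln q\,\ln(nW^5/\delta^2)}\,\Big\rceil.
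$$

**Approximation gives prediction.** The next three lemmas, proved in Appendix B, correspond to the three steps of Algorithm 1.

**Lemma 6.** *With $K$ as in Theorem 5, every model in $\mathcal M(q,W)$ satisfies $\|\mathbb P-Q\|_n\le4\delta$ for some $Q\in\mathcal Q(n,K,\delta)$.*

**Lemma 7.** *Every model in $\mathcal M(q,W)$ satisfies $\mathrm{KL}(\mathbb P_{Y_{1:n}}\|\bar Q)\le\ln|\mathcal Q|+2\ln(2nqW)$.*

**Lemma 8.** *If a class of HMMs is closed under changes of the initial law, then $\mathrm{Risk}_n\le\mathrm{Red}_{n+1}/(n+1)$.*

**The rate is optimal.** We can now state the main result.

**Theorem 9 (Minimax rate).** *For all $q\ge2$, $W\ge1$ and $n\ge2$, the class $\mathcal M(q,W)$ satisfies*
$$
n\,\mathrm{Risk}_{n-1}\le\mathrm{Red}_n\le W^2\big(q\ln(nW)\big)^C\exp\Big(2\sqrt{\ln q\,\ln(nW^7)}\Big). \tag{4}
$$
*For fixed $q\ge2$ and $W>1$, there is a constant $C'=C'(q,W)$ such that, for all large $n$,*
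$$
\frac{e^{2\sqrt{\ln q\,\ln n}}}{n\,(\ln n)^{C'}}\ \le\ \mathrm{Risk}_n\ \le\ \frac{(\ln n)^{C'}\,e^{2\sqrt{\ln q\,\ln n}}}{n}.
$$
*The same two-sided bound holds for $\mathrm{Red}_n/n$.*

Inequality (4) follows from Theorem 5 with $\delta=1/(8W)$, from (3), and from Lemmas 7 and 8. The lower bound is proved in Appendix C. Its instances return to one fixed state with probability at least $1/2$ at every step, so rapid mixing of the hidden chain does not improve the rate. Theorem 1, with $W=k$ and $n$ a large fixed power of $k$, shows that the exponent of the factor $W^2$ cannot be reduced.

**Uniform integrability is the threshold.** Let $\omega:[1,\infty)\to(0,1]$ be nonincreasing. Let $\mathcal U(q,\omega)$ contain the HMMs for which some probability measure $\rho$ satisfies
$$
\big(P(x,\cdot)-W\rho\big)_+(\mathcal X)\le\omega(W)\qquad\text{for all }x\text{ and all }W\ge1.
$$

**Theorem 10.** *If $\omega(W)\to0$, then $\mathcal U(q,\omega)$ has $\mathrm{Red}_n\le n^{o(1)}$ and $\mathrm{Risk}_n\le n^{-1+o(1)}$. Otherwise, $\mathrm{Risk}_n\ge n^{-1+\kappa}$ for some $\kappa>0$ and all large $n$.*

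The proof is in Appendix D. The first case includes kernels of bounded Shannon capacity, meaning that $\sup_x\mathrm{KL}(P(x,\cdot)\|\rho)\le I$ for some $\rho$. Indeed, their densities satisfy $\int p\ln^+p\,d\rho\le I+1$, so one can take $\omega(W)=\min\{1,(I+1)/\ln W\}$. For fixed $I$ and $q$, risk $\epsilon$ is therefore reached with $\epsilon^{-1-o(1)}$ observations. The window method of [1], which needs only a bound on mutual information, uses $q^{O(I/\epsilon)}$.

For example, consider a recurrent model $X_{t+1}=F(X_t,Y_t)+\xi_t$ on $\mathbb R^d$, with standard Gaussian noise and $\|F\|_2\le R$. Taking $(X_t,Y_t)$ as the hidden state gives $I\le R^2/2$. The rate $n^{-1+o(1)}$ then holds uniformly over $d$, over measurable $F$ and over all emission functions.

## 6 Conclusions and Future Work

A bounded transition density makes an HMM over a finite alphabet nearly parametric, whatever its hidden space. We determined its prediction risk and redundancy up to logarithmic factors, and identified uniform integrability as the tail condition that preserves the exponent.

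Three questions remain. The first is whether this rate can be attained in polynomial time for fixed $q$ and $W$. The second is the exact size of the $n^{o(1)}$ factor under bounded capacity. The third is whether Theorem 5 extends to controlled processes in a form that supports exploration.

## References

[1] V. Sharan, S. Kakade, P. Liang, G. Valiant. Prediction with a short memory. STOC, 2018. arXiv:1612.02526.

[2] Y. Han, S. Jana, Y. Wu. Optimal prediction of Markov chains with and without spectral gap. NeurIPS, 2021. arXiv:2106.13947.

[3] Y. Han, T. Jiang, Y. Wu. Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. COLT, 2024. arXiv:2404.15454.

[4] I. Csiszár, P. Shields. Redundancy rates for renewal and other processes. IEEE Trans. Inform. Theory, 1996.

[5] É. Gassiat, S. Le Corff, L. Lehéricy. Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. JMLR, 2020. arXiv:1902.01070.

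[6] J. Rust. Using randomization to break the curse of dimensionality. Econometrica, 1997.

[7] P. Novelli, M. Pratticò, M. Pontil, C. Ciliberto. Operator world models for reinforcement learning. 2024. arXiv:2406.19861.

[8] M. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.

[9] A.-L. Haji-Ali, F. Nobile, R. Tempone. Multi-index Monte Carlo: when sparsity meets sampling. Numerische Mathematik, 2016.

[10] I. Goulden, D. Jackson. An inversion theorem for cluster decompositions of sequences with distinguished subsequences. J. London Math. Soc., 1979.

[11] G. Mahajan, S. Kakade, A. Krishnamurthy, C. Zhang. Learning hidden Markov models using conditional samples. COLT, 2023.

[12] Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. Annals of Statistics, 1999.

[13] J. Carlyle, A. Paz. Realizations by stochastic finite automata. J. Comput. System Sci., 1971.

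# Appendix

- Appendix A analyzes the truncated expansion.
- Appendix B analyzes the predictor.
- Appendix C constructs the lower bound.
- Appendix D treats general tail conditions.

## A The Truncated Expansion

### A.1 Proof of Lemma 2

Consider one sampling operator of size $k\ge k_0$, and fix $x$. The number $m$ of accepted indices is $\mathrm{Bin}(k,1/V)$. Given $m\ge1$, the accepted points are independent with law $P(x,\cdot)$.

Let $v$ be the variance of $\varphi$ under $P(x,\cdot)$. The conditional mean squared error of $S\varphi(x)$ is $v/m$ when $m\ge1$. When $m=0$ it is at most $v/\eta$, because $\rho\le P(x,\cdot)/\eta$. Therefore
$$
\mathbf E\big[(P\varphi(x)-S\varphi(x))^2\big]
\le v\Big(\mathbf E\frac2{m+1}+\frac{e^{-k/V}}\eta\Big)
\le\frac{3V}{k}P(\varphi^2)(x).
$$
We used $\mathbf E[1/(m+1)]\le V/k$ and $e^{-k/V}/\eta\le e^{-k/(2V)}\le V/k$. For $k=k_b$, the factor $3V/k$ equals $\theta q^{-b}$. For $D_{s,-1}=P$, Jensen's inequality gives the same bound with factor $1$.

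Since $r\le\Lambda$, the factors of $T$ use independent samples. Apply the one-step bound to the leftmost factor conditionally on the others, use $g_y^2\le g_y$, and iterate. ∎

### A.2 Proof of Proposition 3

The Hankel rows with $|u|\le J+1$ and columns with $|v|\le J$ contribute at most $2q^{J+1}+2q^J\le k_0q^J$ to the rank. Consider the remaining entries. Let $i=|u|$, and fix $i$ modulo $\Lambda$. For a level sequence define
$$
\alpha=\min_{s\le i}(a_s+i-s),\qquad \beta=\min_{s>i}(a_s+s-i-1).
$$
Both lie in $\{0,\dots,J+1\}$.

Whether there is a peak at $c\le i$ depends on the right-hand levels only through $\beta$. Whether there is one at $c>i$ depends on the left-hand levels only through $\alpha$. The possible peak positions on the left are $J+2,\dots,i$, and on the right they are $i+1,\dots,i+|v|-J-1$. Hence the retained sequences with given $(\alpha,\beta)$ form a product set, and
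$$
f(uv)=\sum_{\alpha,\beta}\mu_u^{\alpha\beta}\big(\varphi_v^{\alpha\beta}\big).
$$
Here the signed measure $\mu_u^{\alpha\beta}$ sums the first $i$ factors in (2), and the function $\varphi_v^{\alpha\beta}$ sums the others. Since there is no peak at $i$, only pairs with $\min\{\alpha,\beta+1\}\le J$ occur.

*Case $\alpha\le J$.* Group the left sequences by the last position $s=i-j$ attaining $\alpha$. Then $0\le j\le\alpha$ and $a_s=\alpha-j$. The later levels satisfy
$$
a_{s'}>\alpha-(i-s')\qquad(s<s'\le i). \tag{5}
$$
These are the only constraints involving those levels. Position $s$ already prevents peaks in $[s,i]$. For $c<s$, we have $a_{s'}+|s'-c|>a_s+|s-c|$, so $s'$ cannot affect whether $c$ is a peak.

Summing over (5) replaces the operator at $s'$ by $D_{s',\alpha-(i-s')}$. Moreover, $\Delta_{s,\alpha-j}$ sends every measure to one supported on a fixed set of at most $3k_{\alpha-j}$ sample points, and $G_{u_s}$ preserves that support. Thus $\mu_u^{\alpha\beta}$ lies in the span of the measures
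$$
\delta_z\prod_{s'=s+1}^{i}D_{s',\alpha-(i-s')}G_{y_{s'}},
$$
as $j$, the sample point $z$ and the $j$ letters vary. Their number is at most
$$
\sum_{j=0}^{\alpha}3k_0q^{\alpha-j}q^j\le3(J+1)k_0q^J.
$$

*Case $\alpha=J+1$.* Now $\beta\le J-1$. Group the right sequences by the first position $s=i+1+j$ attaining $\beta$. It prevents peaks in $(i,s]$, and positions between $i$ and $s$ cannot affect a peak at $c>s$. Their only constraints are $a_{s'}>\beta-(s'-i-1)$.

It follows that $\varphi_v^{\alpha\beta}$ lies in the span of
$$
\Big(\prod_{s'=i+1}^{s-1}D_{s',\beta-(s'-i-1)}G_{y_{s'}}\Big)\psi,\qquad \psi\in\operatorname{range}\Delta_{s,\beta-j}.
$$
This span also has dimension at most $3(J+1)k_0q^J$.

Summing over the $\Lambda$ residues and at most $(J+2)^2$ pairs proves the claim. ∎

### A.3 Proof of Proposition 4

**Step 1: Expansion in clusters.** For a set $\mathcal T$ of positions, put
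$$
b_{\mathcal T}(s)=\max\big(\{-1\}\cup\{J-|s-c|:c\in\mathcal T\}\big).
$$
For $\mathcal T\subseteq[J+2,t-J-1]$, a level sequence has peaks throughout $\mathcal T$ exactly when $a_s>b_{\mathcal T}(s)$ for all $s$. Inclusion–exclusion gives
$$
f(w)=\sum_{\mathcal T\subseteq[J+2,\,t-J-1]}(-1)^{|\mathcal T|}\ \nu\prod_{s=1}^tD_{s,b_{\mathcal T}(s)}G_{w_s}\ \mathbf 1. \tag{6}
$$

A *cluster* $\Gamma$ is a finite nonempty set of positions whose consecutive gaps are at most $2J+2$. Its *span* is
$$
[s,s+r+1]=[\min\Gamma-J-1,\ \max\Gamma+J+1],
$$
and we call $r\ge2J+1$ its *length*. Each $\mathcal T$ splits uniquely into clusters with disjoint spans. On the span of one of them, $b_{\mathcal T}=b_\Gamma$, and this function equals $-1$ at both endpoints. Outside the spans, $b_{\mathcal T}=-1$.

For $|w|=r$, define
$$
o_w(x,x')=\big[O_w\,p(\cdot,x')\big](x),\qquad
d_{\Gamma,w}(x,x')=\Big[\prod_{j=1}^rD_{s+j,b_\Gamma(s+j)}G_{w_j}\ p(\cdot,x')\Big](x).
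$$
The first function is the joint density of $(Y_{s+1:s+r},X_{s+r+1})$ given $X_s=x$.

If $w=v_0u_1v_1\cdots u_mv_m$ with $m\ge0$ and every $v_j$ nonempty, then
$$
o_w(x,x')\ge\eta^{m+1}(2q)^{-r}\prod_{j=1}^m\pi(u_j). \tag{7}
$$
To see this, require the chain to be at $*$ during every $v_j$. Entering $*$ has probability at least $\eta/2$, staying has probability $1/2$, and each emission has probability $1/q$. The state following $*$ has law $\rho$.

In particular $o_w$ is bounded away from zero, and we can define
$$
e_\Gamma=\frac{d_{\Gamma,w}(X_s,X_{s+r+1})}{o_w(X_s,X_{s+r+1})}\bigg|_{w=Y_{s+1:s+r}},
\qquad
\chi_\Gamma=\sum_{|w|=r}\iint\frac{d_{\Gamma,w}^2}{o_w}\,d\rho\,d\rho.
$$
Let $\Psi_t=\sum_{\mathcal T}(-1)^{|\mathcal T|}\prod_\Gamma e_\Gamma$, with $\mathcal T$ as in (6) and the product over its clusters. Integrating out the hidden states inside each span produces a factor $o_w$, which $e_\Gamma$ replaces by $d_{\Gamma,w}$. Therefore $f(w)=\mathbb E[\Psi_t\mathbf 1\{Y_{1:t}=w\}]$, and
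$$
\|f-\mathbb P\|_t\le\|\Psi_t-1\|_{L^2}. \tag{8}
$$

**Step 2: Accumulation over time.** Fix the samples. Let $\mathcal F_s$ be generated by the states and outputs up to time $s$. Since $b_\Gamma(s+r)=0$, summing over the output letters gives
$$
\mathbb E[e_\Gamma|\mathcal F_s]=\big(D_{s+1,b_\Gamma(s+1)}\cdots D_{s+r,0}\mathbf 1\big)(X_s)=0.
$$
The conditional law of $X_s$ is at most $V\rho$, so also $\mathbb E[e_\Gamma^2|\mathcal F_{s-1}]\le V\chi_\Gamma$.

The quantity $\chi_\Gamma$ is invariant under translation by $\Lambda$. Summing over one cluster from each translation class, define
$$
\sigma=\sum_\Gamma\sqrt{(r_\Gamma+1)V\chi_\Gamma}.
$$
Let $e_{s,r}$ be the sum of $(-1)^{|\Gamma|}e_\Gamma$ over clusters with span $[s,s+r+1]$. Separating the last cluster gives
$$
\Psi_t=1+\sum_r\ \sum_{s=1}^{t-r-1}\Psi_{s-1}e_{s,r}.
$$
For fixed $r$, two summands are orthogonal if their indices differ by at least $r+1$. Split the indices into $r+1$ residue classes, and apply the Cauchy–Schwarz and Minkowski inequalities. This yields
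$$
\|\Psi_t-1\|_{L^2}\le\sigma\Big(\sum_{s=0}^{t-1}\|\Psi_s\|_{L^2}^2\Big)^{1/2}.
$$

Suppose that $\sigma\le\delta/(8\sqrt n)$. If $\|\Psi_s\|_{L^2}\le2e^{s/n}$ for all $s<t$, then
$$
\|\Psi_t-1\|_{L^2}\le\sigma\sqrt{2n}\,e^{t/n}\le\tfrac\delta2e^{t/n-1}.
$$
This continues the induction, which starts from $\Psi_0=1$. By (8), it remains to prove that $\sigma\le\delta/(8\sqrt n)$ with probability at least $1/2$. We will use that there are at most $\Lambda2^r$ translation classes of length $r$, and that $\sqrt{r+1}\le2^r$.

**Step 3: Short clusters.** Suppose $r\le\Lambda$. At least $r/2$ interior positions have $b_\Gamma\ge0$, and these values sum to at least $\sum_{|j|\le J}(J-|j|)=J^2$. Lemma 2 and $p^2\le Vp$ give
$$
\mathbf E\,d_{\Gamma,w}^2\le\theta^{r/2}N^{-1}Vo_w,
\qquad
\mathbf E\chi_\Gamma\le\frac VN(q\sqrt\theta)^r\le\frac VN64^{-r}.
$$
The expected contribution of short clusters to $\sigma$ is therefore at most
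$$
\frac{\Lambda V}{\sqrt N}\sum_{r\ge11}2^{-r}\le\frac{2^{-10}\delta}{\sqrt n}.
$$
By Markov's inequality, their contribution is at most $\delta/(16\sqrt n)$ with probability at least $3/4$.

**Step 4: Long clusters.** These reuse samples, so we bound them through operator norms on bounded functions. A *block* is an operator
$$
B=\prod_{j=-J}^{J}D_{c+j,b_\Gamma(c+j)}G_{y_j},\qquad c\in\Gamma.
$$
Its thresholds depend only on the points of $\Gamma$ within distance $2J$ of $c$. There are thus at most $\Lambda2^{4J}q^{2J+1}$ distinct blocks.

Write $B=DG\,T\,D'G'$, separating the first and last positions. Let $u$ be the word of length $2J-1$ appearing in $T$. The operators $D,T,D'$ use independent samples. Let $h_i(x)\in[0,1]$ be the weight of the $i$th sample point in the sampling operator of $D'$, and set
$$
H(x)=\int\big|[Tp(\cdot,x')](x)\big|\,\rho(dx')+\sum_i|Th_i(x)|.
$$
For $\|\varphi\|_\infty\le1$, we have $|TD'G'\varphi|\le H$. If $Z_i$ are the sample points of $D$, it follows that
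$$
\|B\|\le\bar B:=V\int H\,d\rho+\sum_iH(Z_i).
$$

Put $L=V+k_J+1\le9Vq^J/\theta$. The $2J-1$ thresholds in $T$ are nonnegative and sum to at least $J^2$. Also $O_u\mathbf 1\le V\pi(u)$. Lemma 2, applied conditionally on $D$ and $D'$, and two applications of Minkowski's inequality give
$$
\mathbf E\bar B^2\le L^4\,\theta^{2J-1}N^{-1}V\pi(u).
$$
By Markov's inequality and a union bound, with probability at least $3/4$ every block satisfies $\|B\|^2\le\tau\pi(u)$, where
$$
\tau=4\cdot9^4\,\Lambda V^5\,2^{4J}q^{6J+1}\theta^{2J-5}/N.
$$
Since $J\ge5$, $16\cdot9^4\le2^{4J}$ and $\Lambda V^5n/\delta\le N$, we have
$$
\tau/\eta\le(2q)^{8J}\theta^J\le(2q)^{-36J}.
$$

Work on this event and consider a cluster of length $r$. Start with $c_1=\min\Gamma$, and let $c_{j+1}$ be its first point at or after $c_j+2J+1$, for as long as one exists. This selects $m$ disjoint blocks. We have $c_{j+1}-c_j\le4J+2$ and $\max\Gamma\le c_m+2J$, so $r\le6Jm$.

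Let $u_1,\dots,u_m$ be the interior words of these blocks. Every remaining operator has norm at most $2$, so
$$
d_{\Gamma,w}(x,x')^2\le V^24^r\tau^m\prod_{j=1}^m\pi(u_j).
$$
Nonempty words precede, separate and follow the $u_j$, because they contain the end positions of the blocks. Dividing by (7) and summing over $w$ gives
$$
\chi_\Gamma\le\frac{V^2}{\eta}(8q^2)^r(\tau/\eta)^m
\le\frac{V^2}{\eta}(8q^2)^r(2q)^{-6r}
\le\frac{V^2}{\eta}64^{-r}.
$$
Clusters with $r>\Lambda$ therefore contribute at most $\Lambda2^{-\Lambda}V^{3/2}\eta^{-1/2}$ to $\sigma$. This is at most $\delta/(16\sqrt n)$, since $\Lambda2^{-\Lambda}\le2^{-\Lambda/2}\le(nV/\delta)^{-10}$ and $nV/\delta\ge8$.

The events in Steps 3 and 4 hold together with probability at least $1/2$. ∎

## B From Approximation to Prediction

### B.1 Proof of Lemma 6

Take $f$ from Theorem 5. Define the shifts $R_uh(v)=h(uv)$. The span of all $R_uf$ is shift-invariant and has dimension at most $K$. Give it the norm
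$$
\|h\|_*=\sum_{t\ge0}e^{-2t/n}\|h\|_t.
$$
Then
$$
\|f\|_*\le4n,\qquad |h(\varnothing)|\le\|h\|_*,\qquad\sum_{|u|=t}\|R_uh\|_*\le e^{2t/n}\|h\|_*.
$$

Auerbach's lemma states that a finite-dimensional normed space has a basis $(h_i)$ with $\|z\|_\infty\le\|\sum_iz_ih_i\|_*\le|z|_1$, where $|z|_1=\sum_i|z_i|$. In this basis, let $\mathbf a$ represent $f$, let $z\mapsto zA_y$ represent $R_y$, and let $\mathbf b_i=h_i(\varnothing)$. Pad with zeros to dimension $K$, and write $A_w=A_{w_1}\cdots A_{w_t}$.

We obtain $f(w)=\mathbf aA_w\mathbf b$. The entries of $\mathbf a$, $A_y$ and $\mathbf b$ are bounded in absolute value by $4n$, $8$ and $1$, respectively. Moreover,
$$
\sum_{|u|=t}|zA_u|_1\le8K|z|_1\qquad(0\le t\le n).
$$

Round all entries toward zero onto $\zeta\mathbb Z$, and mark the results by tildes. Then $\sum_y|z(\tilde A_y-A_y)|_1\le qK\zeta|z|_1$. Expanding according to the positions where a rounding error occurs gives
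$$
\sum_{|w|=n}|z(\tilde A_w-A_w)|_1
\le8K\big[(1+8qK^2\zeta)^n-1\big]|z|_1
\le128nqK^3\zeta\,|z|_1.
$$
Including the errors in the two vectors,
$$
\|\tilde f-f\|_n\le(512n^2qK^4+8K^2+32nK^2)\zeta\le\delta.
$$
Thus $\mathbb P$ is within $2\delta$ of $\tilde f$, and so is the probability distribution chosen nearest to $\tilde f$. The triangle inequality completes the proof. ∎

### B.2 Proof of Lemma 7

The law $\pi$ also comes from a model in $\mathcal M(q,W)$: add an initial state whose transition law is $\rho$. By Lemma 6, some $Q\in\mathcal Q$ satisfies $\|\pi-Q\|_n\le1/(2W)$. Write $Q(u)$ for the probability of the prefix $u$.

Call a word $u$ of length at most $n$ *bad* if $Q(u)<\pi(u)/2$. The bad words with no bad proper prefix describe disjoint events. Their union $E$ satisfies
$$
\tfrac12\pi(E)\le\pi(E)-Q(E)\le\tfrac12\|\pi-Q\|_n,
$$
so $\pi(E)\le1/(2W)$.

Parse $y_{1:n}$ into phrases $u_1\cdots u_m$. Each phrase is the shortest bad prefix of the remaining word, or the whole remainder if there is no bad prefix. The phrase boundaries are stopping times. By (1), each new phrase is bad with conditional probability at most $1/2$. Hence $\mathbb Em\le2$.

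Deleting the last symbol of $u_j$ leaves a word $u_j^-$ that is not bad, so $Q(u_j^-)\ge\pi(u_j)/2$. The definition of $\bar Q$ and (1) give
$$
\bar Q(y_{1:n})\ge\frac1{|\mathcal Q|}\prod_{j=1}^m\frac{\pi(u_j)}{2nq},
\qquad
\mathbb P(y_{1:n})\le\prod_{j=1}^mW\pi(u_j).
$$
The log-likelihood ratio is at most $\ln|\mathcal Q|+m\ln(2nqW)$. Take expectations. ∎

### B.3 Proof of Lemma 8

This is the averaging argument of [2, 3], with the initial state absorbed into the model. Given a positive law $Q$ on $\mathcal Y^{n+1}$, use
$$
\hat Q(\cdot|y_{1:n})=\frac1{n+1}\sum_{t=0}^nQ(\cdot|y_{n-t+1:n}).
$$
By convexity and stationarity, its expected log-loss is at most $\mathbb E[-\ln Q(Y_{1:n+1})]/(n+1)$.

The loss of the true predictor is a conditional entropy. For each $0\le t\le n$, it satisfies
$$
\mathsf H(Y_{n+1}|Y_{1:n})\ge\mathsf H(Y_{n+1}|Y_{1:n},X_{n-t})=\mathsf H(Y_{t+1}|Y_{1:t},X_0).
$$
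Averaging over $t$ bounds it below by $\mathsf H(Y_{1:n+1}|X_0)/(n+1)$. The excess loss is therefore at most
$$
\frac1{n+1}\mathbb E\,\mathrm{KL}(\mathbb P_{Y_{1:n+1}|X_0}\|Q).
$$
Each conditional law belongs to the class. Taking the infimum over $Q$ proves the lemma. ∎

## C The Lower Bound

### C.1 A family with many rarely revealed bits

In this appendix $J\ge1$ is a free parameter. Put $\ell=2J+3$ and $h=2\ell$. For each table $\xi:\mathcal Y^J\times\mathcal Y^J\to\{0,1\}$, we construct a chain with an idle state, which emits $0$, and the following $h$ layers.

| Layers, in order | States | Emission |
|---|---|---|
| $\ell$ silent layers | one state each | $0$ |
| opening layer | one state | $1$ |
| recording layers $j=1,\dots,J$ | $u\in\mathcal Y^j$ | last letter of $u$ |
| replay layers $j=J,\dots,1$ | $(v,b)\in\mathcal Y^j\times\{0,1\}$ | first letter of $v$ |
| closing layer | $b\in\{0,1\}$ | $1$ |
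| final layer | $b\in\{0,1\}$ | $b$ |

The idle state has an edge to layer $1$, and all other edges lead to the next layer. An edge into a recording layer appends any letter. A recorded word $u\in\mathcal Y^J$ has an edge to $(v,\xi(u,v))$ for every $v\in\mathcal Y^J$. Subsequent edges delete the letters of $v$ from the left and preserve $b$.

Every edge into layer $i$ has probability $\lambda_i$. We require the edges leaving any state to have total probability at most $1/2$. The remaining probability goes to the idle state. Write $\lambda=\lambda_1\cdots\lambda_{h-1}$.

**Lemma C.1.** *If $n\ge h$ and $\lambda=1/(4n)$, this family has $\mathrm{Risk}_n\ge\lambda_h^2q^{2J}/(32n)$.*

*Proof.* We first identify the true predictor after the suffix $0^\ell1uv1$, where $|u|=|v|=J$. A nonzero symbol can be emitted only during a run through the layers, at most $2J+2<\ell$ steps after that run's opening. Distinct openings are more than $\ell$ steps apart.

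The first displayed $1$ must therefore be an opening, and the last displayed $1$ belongs to the same run. The chain is in the closing layer and carries the bit $\xi(u,v)$. Its next symbol is $1$ with probability $\lambda_h\xi(u,v)$.

Now draw $\xi$ uniformly, and extend the stationary chain to all integer times. Erase the bit $b$ from every state, and call the resulting path $Z$. The law of $Z$ does not depend on $\xi$.

Let $n_0=n-h+1$. Let $E_{uv}$ be the event that:

1. $Z$ is idle at time $n_0$, and then follows the run labelled $(u,v)$ to the closing layer at time $n$;
2. no run labelled $(u,v)$ is in the closing layer at a time in $[0,n_0]$.

The stationary probability of the idle state is at least $1/2$. The second condition fails with probability at most $n\lambda=1/4$. By the Markov property at $n_0$,
$$
\Pr(E_{uv})\ge\lambda/4=1/(16n).
$$
These $q^{2J}$ events are disjoint.

On $E_{uv}$, the observations $Y_{1:n}$ are determined by $Z$ and the table entries other than $\xi(u,v)$. Condition on those variables. Then $\xi(u,v)$ is still uniform, while the learner's probability $\hat p$ for the symbol $1$ is fixed. By Pinsker's inequality, the conditional expected KL loss is at least
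$$
\hat p^2+(\lambda_h-\hat p)^2\ge\lambda_h^2/2.
$$
Summing over $(u,v)$ bounds the Bayes risk, and hence the minimax risk, from below. ∎

### C.2 Completion of the proof of Theorem 9

Fix $q$ and $W>1$. Let $N_i$ be the number of states in layer $i$, and set
$$
\varepsilon=\min\{1/2,(W-1)/h\},\qquad\lambda_i=\varepsilon/N_i.
$$
The edges leaving a state have total probability at most $\varepsilon$. Moreover,
$$
\sum_{x'}\max_xP(x,x')\le1+h\varepsilon\le W.
$$
Assumption 1 therefore holds with $\rho(x')$ proportional to $\max_xP(x,x')$.

For these probabilities,
$$
\lambda=\varepsilon^{h-1}2^{-J-1}q^{-J(J+1)},\qquad \ln(1/\lambda)=J^2\ln q+O_{q,W}(J\ln J).
$$
Choose the largest $J$ for which $\lambda\ge1/(4n)$. Then
$$
J=\sqrt{\ln n/\ln q}+O_{q,W}(\ln\ln n).
$$
Reduce $\lambda_1$ until $\lambda=1/(4n)$. This preserves the bound on the sum of column maxima. Since $\lambda_h=\varepsilon/2$, Lemma C.1 gives, for large $n$,
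$$
\mathrm{Risk}_n\ge\frac{\varepsilon^2q^{2J}}{128n}\ge\frac{e^{2\sqrt{\ln q\ln n}}}{n(\ln n)^{C'}}.
$$
Lemma 8 transfers this bound to the redundancy. The matching upper bounds follow from (4), because $\sqrt{\ln(nW^7)}=\sqrt{\ln n}+o(1)$ for fixed $W$. ∎

## D Proof of Theorem 10

**Sufficiency.** Suppose $\omega(W)\to0$. Fix $W$ with $\varepsilon=\omega(W)<1$, and split
$$
P(x,\cdot)=\big(P(x,\cdot)\wedge W\rho\big)+\big(P(x,\cdot)-W\rho\big)_+.
$$
Call a transition *regular* if it is drawn from the first part. Put $m=\lceil2\ln n/\ln(1/\varepsilon)\rceil$. Whenever an $m$th consecutive irregular transition would occur, draw the next state from $\rho$ instead and declare the transition regular. This changes the output law by at most $2n\varepsilon^m\le2/n$ in $\|\cdot\|_n$.

Let $t_0=0$, and let $t_1<t_2<\cdots$ be the times of the regular transitions in the modified process. The pairs
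$$
\big(X_{t_i},\,Y_{t_{i-1}+1:t_i}\big)
$$
form a Markov chain. Regard it as an HMM that emits its second coordinate. Its alphabet has size $q'=q+\dots+q^m\le2q^m$. Given the previous pair, the law of $X_{t_i}$ is at most $(mW+1)\rho$. The new model thus belongs to $\mathcal M(q',W')$ with $W'=(mW+1)q'$.

Set $\kappa=2\ln q/\ln(1/\varepsilon)$, so that $q',W'\le n^{\kappa+o(1)}$. Theorem 5, Lemma 6 and (3), with $\delta=1/n$, give a $(4/n)$-cover $\mathcal Q$ of the new class with
$$
\ln|\mathcal Q|\le n^{C(\kappa+\sqrt\kappa)+o(1)}.
$$
Concatenate the $n$ emitted words and keep the first $n$ letters. This map does not increase $\ell_1$ distance. Every original output law is therefore within $6/n$ of the image $Q$ of some member of $\mathcal Q$.

Give weight $1/2$ to the uniform mixture of these images, and weight $1/2$ to the uniform law on $\mathcal Y^n$. The event $\{Q<\mathbb P/2\}$ has $\mathbb P$-probability at most $6/n$. Bounding the log-likelihood ratio separately on this event and its complement gives
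$$
\mathrm{Red}_n\le\ln(4|\mathcal Q|)+\frac6n\ln(2q^n).
$$
Taking $W$ large makes $\kappa$ arbitrarily small. Thus $\mathrm{Red}_n\le n^{o(1)}$, and Lemma 8 gives the risk bound.

**Necessity.** Suppose $\inf\omega>0$, and put $\varepsilon=\min\{1/2,\inf\omega\}$. In the family of Appendix C, divide probability $\varepsilon$ equally among the edges leaving each nonfinal state. Taking $\rho$ to be the point mass at the idle state shows that these models belong to $\mathcal U(q,\omega)$.

Now $\lambda=\varepsilon^{h-1}q^{-2J}$. The largest $J$ with $\lambda\ge1/(4n)$ is of order $\ln n$. Reduce $\lambda_1$ to obtain equality. Lemma C.1 then gives
$$
\mathrm{Risk}_n\ge\frac{\varepsilon^2q^{2J}}{32n}\ge n^{-1+\kappa}
$$
for some $\kappa>0$ and all large $n$. ∎
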